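\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\KD}{\mathcal{K}_1(\mathbb{D})}

\begin{document}

\title{Sharp Convergence Rates for Boosting Decision Stumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how quickly least squares boosting with decision stumps approximates an additive function of bounded variation. This algorithm is an instance of matching pursuit, so its error after $n$ steps is $O(n^{-\alpha_*})$, where $\alpha_*=0.182\ldots$. Klusowski and Siegel proved that this exponent is sharp for abstract dictionaries. We show that it is already sharp for stumps. For every $\alpha>\alpha_*$ there are a fixed dimension, a fixed covariate density and a fixed target for which boosting without shrinkage has error at least $cn^{-\alpha}$ for all $n$. We then show that such slow convergence requires degenerate dependence among the covariates. If the additive model is identifiable and each pair of covariates has a square integrable copula density, the sharp exponent is $1/2$, for every value of the shrinkage factor.
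\end{abstract}

\section{Introduction}

Gradient tree boosting \cite{friedman} builds a regression function by repeatedly fitting a small decision tree to the current residual. Its most basic version uses the squared loss and trees with a single split, called stumps. The best stump can be found exactly, so this version coincides with matching pursuit \cite{mallat} for a dictionary of step functions. The worst-case rate of matching pursuit over all dictionaries is now known, and it is very slow. The purpose of this paper is to decide whether, and when, this slow rate occurs for boosting.

Let $\mu$ be the distribution of $p$ covariates with continuous marginals. Stumps are unaffected by increasing transformations of the coordinates, so we assume that $\mu$ lives on $[0,1]^p$ and has uniform marginals. Let $H$ consist of the functions in $L_2(\mu)$ with mean zero, and put
\begin{equation}
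 w(t)=\sqrt{t(1-t)},\qquad d_{i,t}(x)=\frac{\one\{x_i\le t\}-t}{w(t)},\qquad
 \DD=\{\pm d_{i,t}:\ 1\le i\le p,\ 0<t<1\}.
\end{equation}
The least squares stump for $r\in H$ which splits $x_i$ at $t$ is $\ip{r}{d_{i,t}}d_{i,t}$. Hence boosting with shrinkage $0<s\le 1$, applied to a target $f\in H$, is the iteration
\begin{equation}\label{boost}
 f_0=0,\qquad d_n\in\argmax_{d\in\DD}\ip{r_{n-1}}{d},\qquad q_n=\ip{r_{n-1}}{d_n},\qquad f_n=f_{n-1}+sq_nd_n,
\end{equation}
where $r_n=f-f_n$. The maximum is attained because $\DD\cup\{0\}$ is weakly compact. For the same reason, every element of the closed convex hull of $\DD$ is an integral of stumps. The gauge of this hull, called the variation norm, is therefore
\begin{equation}
 \|f\|_{\KD}=\min\Big\{\sum_{i=1}^pV(f^i):\ f(x)=\sum_{i=1}^pf^i(x_i)\Big\},\qquad V(g)=\int_0^1w\,|dg|.
\end{equation}
In particular, it is finite for all additive functions of bounded variation.

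For an arbitrary dictionary and $s=1$, DeVore and Temlyakov \cite{devore} bounded the error by $\|f\|_{\KD}n^{-1/6}$. After an improvement by Konyagin and Temlyakov \cite{konyagin}, Sil'nichenko \cite{sil} obtained
\begin{equation}\label{sil}
 \|f-f_n\|\le C\|f\|_{\KD}n^{-\alpha_*},\qquad \alpha_*=\frac{\gamma_*}{2(2+\gamma_*)}=0.182\ldots,
\end{equation}
where $\gamma_*\in(1.15,1.16)$ solves
\begin{equation}\label{gamma}
 (1+\gamma)^{\frac1{2+\gamma}}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma.
\end{equation}
Lower bounds with exponents $0.27$ and $0.1898$ are due to Livshitz and Temlyakov \cite{lt} and Livshitz \cite{liv}. Klusowski and Siegel \cite{ks} reached every exponent above $\alpha_*$. In all of these examples the dictionary is designed for the purpose, and each iteration brings in a new dimension of $\ell^2$.

Stumps leave much less freedom. Up to sign they form $p$ curves in $H$, and the inner products along each curve do not depend on $\mu$. Moreover, an additive function of bounded variation is within $O(n^{-1})$ of a sum of $n$ stumps. One might therefore expect \eqref{sil} to be far too pessimistic when $p$ is fixed. Our first result shows that it is not.

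\begin{theorem}\label{thm-lower}
For every $\alpha>\alpha_*$ there exist an integer $p$, an absolutely continuous probability measure $\mu$ on $[0,1]^p$ with uniform marginals, an additive function $f\in H$ with components of bounded variation, and $c>0$, such that the iteration \eqref{boost} with $s=1$ has a unique maximizer at each step and
\[
 \|f-f_n\|\ge cn^{-\alpha}\qquad\text{for all }n\ge1.
\]
\end{theorem}

For $s<1$ the bound \eqref{sil} holds with an exponent larger than $\alpha_*$, see \cite{sil,ks}. Thus for each $s<1$ there is a single regression problem, in finitely many variables, on which shrinkage by $s$ improves tree boosting by a power of $n$. The abstract example in \cite{ks} was offered as evidence for an effect of this kind.

Our second result shows that the picture changes completely under the usual assumptions of additive regression. We call $\mu$ \emph{regular} if it has the following two properties, which go back to Breiman and Friedman \cite{bf}:
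\begin{itemize}
 \item For $i\ne j$, the pair $(x_i,x_j)$ has a density $c_{ij}\in L_2([0,1]^2)$.
 \item If $g^1,\dots,g^p\in L_2(0,1)$ have mean zero and $\sum_ig^i(x_i)=0$ $\mu$-a.e., then every $g^i$ vanishes.
\end{itemize}
Examples include every bounded positive density and the copula of every non-degenerate Gaussian distribution.

\begin{theorem}\label{thm-upper}
Let $\mu$ be regular, $0<s\le1$ and $\epsilon>0$. There are constants $c,C>0$ such that, however ties are broken in \eqref{boost},
\[
 cn^{-1/2}\le\sup_{\|f\|_{\KD}\le1}\|f-f_n\|\le Cn^{-1/2+\epsilon}\qquad\text{for all }n\ge1.
\]
If the covariates are independent, then $C$ depends only on $s$ and $\epsilon$, and not on $p$.
\end{theorem}

The exponent $1/2$ is classical for greedy algorithms which rescale or refit their earlier terms \cite{devore,bcdd}, and refitting does better still on compact dictionaries \cite{sx}. For matching pursuit itself, improved rates are known under small cumulative coherence \cite{livcoh} or restricted eigenvalue conditions \cite{luo}. Stumps satisfy neither, since nearby thresholds give nearly parallel vectors. Other work on boosting concerns linear base learners \cite{by}, restricted step sizes \cite{zy}, randomized trees with vanishing shrinkage \cite{dd}, or least squares over classes of tree ensembles \cite{ki}. The closest precursor of Theorem \ref{thm-upper} that we know is the observation in \cite{hastie} that, for step functions of one variable, infinitesimal forward stagewise regression follows the lasso path. That path is given by a taut string \cite{mvdg}. We use a taut string to build a potential which is almost monotone even when the steps are large and the covariates are dependent.

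We remark that both theorems concern the number of iterations, and not the sample size. The dimension in Theorem \ref{thm-lower} depends on $\alpha$, and we do not determine the worst-case exponent for a given $p\ge2$. We also leave open whether the $\epsilon$ in Theorem \ref{thm-upper} can be removed.

\section{Construction of the Worst-Case Distribution}

In this section we construct the example for Theorem \ref{thm-lower}. As in \cite{lt,liv,ks}, we prescribe a self-similar sequence of residuals and then arrange for the algorithm to follow it. The mechanism which achieves this is different. Two stumps with nearby thresholds and opposite signs are nearly antiparallel. If the algorithm alternates between them for a long time, the net effect is essentially to subtract a multiple of the indicator of the interval between the thresholds. We call such a stretch of iterations a \emph{round}. Only a bounded number of rounds will be needed to double the iteration count, and this allows the coordinates to be reused cyclically.

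We say that $k:\mathbb R\to\mathbb R$ is \emph{admissible} for $\gamma>0$ if $k$ is smooth, compactly supported, even and positive definite, $k(0)=1$, and
\begin{equation}\label{Z}
 Z(v):=-\frac1\gamma\frac{d}{dv}\big(v^{-\gamma/2}k(\log v)\big)\qquad\text{satisfies}\qquad \sup_{v>0}|Z(v)|<1.
\end{equation}
Note that $Z(1)=1/2$. Theorem \ref{thm-lower} is a consequence of the following two results.

\begin{proposition}\label{prop-realize}
If there is an admissible function for $\gamma$, then the conclusion of Theorem \ref{thm-lower} holds with $\alpha=\gamma/(2(2+\gamma))$.
\end{proposition}

\begin{proposition}\label{prop-kernel}
There is an admissible function for every $\gamma>\gamma_*$ sufficiently close to $\gamma_*$.
\end{proposition}

They are proved in Sections \ref{sec-realize} and \ref{sec-kernel}. In the rest of this section we build $\mu$ from an admissible $k$.

\subsection{Parameters}

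Fix a continuous $\chi:(0,\infty)\to[0,1]$ with $\chi(1)=1$ such that
\begin{equation}\label{chi}
 |Z(v)-\tfrac12|\le\tfrac1{16}\quad\text{and}\quad|v^{-\gamma-1}-1|\le\tfrac14\qquad\text{on the support of }\chi,
\end{equation}
and set $\xi=(1-Z)\chi$. Fix also a small rational number $S>0$, depending only on $\sup|Z|$. Constants in $O(S)$ will be absolute.

Five further parameters are chosen in the following order: a rational $B>1$ close to $1$, a small rational $\delta>0$, a large integer $D$, a large integer $p$, and a small $\nu>0$. We write $o(1)$ for a quantity which can be made as small as we like, uniformly in all indices, by choosing these five parameters successively. In particular, $o(1)$ is negligible compared with $S$. Constants in expressions such as $O(1/D)$ and $O(\nu)$ may depend on the parameters chosen earlier.

Divide each \emph{block} $[B^n,B^{n+1}]$, $n\in\mathbb Z$, into $D$ equal intervals. Number all of these intervals consecutively as $[t_a,t_{a+1}]$, with $t_0=1$. To the $a$-th interval we attach the two rounds $j=2a$ and $j=2a+3$, and for both of them we put
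\[
 u_j=t_a,\qquad h_j=t_{a+1}-t_a,\qquad\sigma_j=(-1)^j,\qquad Q_j=Q(u_j),\qquad\text{where } Q(t)=\nu\gamma t^{-\gamma-1}.
\]
Round $j$ will subtract approximately $\sigma_jh_j\one_{A_j}$ from the residual, for a set $A_j$ defined below, using steps of size about $Q_j$.

\subsection{Basic Construction}

By the Fej\'er--Riesz theorem there is a finitely supported real sequence $\psi$ with $k(n\log B)=\sum_i\psi_i\psi_{i+n}$. We define two profiles $P$, each continuous, compactly supported in $(0,\infty)$ and affine on every block.
\begin{itemize}
 \item The \emph{main} profile has weight $\delta^{-2}$. The number $P(B^i)/\delta$ is rational, lies within $\delta$ of $B^{-i\gamma/2}\psi_i$, and is zero if $\psi_i=0$.
 \item The \emph{hat} profile has weight $10\gamma/\delta$. It satisfies $P(1)=\delta$ and $P(B^i)=0$ for $i\neq0$.
\end{itemize}
For each profile, each $n\in\mathbb Z$ and each sign, take a copy of $[0,1)$ with uniform measure of total mass $\nu B^{-n(\gamma+2)}$ times the weight. We call it a \emph{piece}, and we call $t\mapsto\pm B^nP(t/B^n)$ its \emph{path}. The paths have only finitely many different slopes. These are rational, and at most $1/4$ in absolute value when $\delta$ is small.

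Let $\sum^+$ denote summation over the pieces with the sign $+$, with masses $m_\pi$ and paths $P_\pi$. The main pieces contribute to $\sum^+m_\pi P_\pi(t)P_\pi(u)$, up to the rational approximation, the bilinear interpolant on the grid $\{B^n\}^2$ of
\[
 \nu(tu)^{-\gamma/2}k(\log(u/t)).
\]
The $u$-derivative of this kernel is $-Q(t)Z(u/t)$. The rational approximation and the hat pieces change the derivative by $O(\delta)Q(t)$. Since the kernel is smooth and homogeneous, we obtain, with $P_\pi'$ the right derivative,
\begin{equation}\label{cov}
 -\sum\nolimits^+m_\pi P_\pi(t)P_\pi'(u)=Q(t)\big(Z(u/t)+o(1)\big).
\end{equation}

Next we define the sets $A_j$. Consider a piece, and a block in the convex hull of the support of its path. Let $-z$ be the slope of the path on this block. For a round $j$ attached to the $i$-th interval of the block, $1\le i\le D$, we put the point $U\in[0,1)$ of the piece in $A_j$ if
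\[
 \lfloor i\beta_j+U\rfloor>\lfloor(i-1)\beta_j+U\rfloor,\qquad\text{where }\beta_j=\tfrac12\big(1+(\sigma_j+S)z\big)\in[\tfrac14,\tfrac34].
\]
Thus $A_j$ contains a fraction $\beta_j$ of the piece. We take $D$ to be a multiple of the denominators of all $\beta_j$. The values of $\beta_j$ for even and odd $j$ differ by $z$. Hence the sum of $\sigma_jh_j\one_{A_j}$ over the rounds of the block equals, at every point of the piece, exactly the decrease of the path over the block.

We also add, for each $a\in\mathbb Z$, a piece of mass $SQ_{2a}/h_{2a}$, called a \emph{clock}. It is contained in $A_{2a}$ and $A_{2a+3}$ and meets no other $A_j$. The clocks will force the rounds to occur in the right order.

Each point lies in finitely many $A_j$, and $\sum_j\sigma_jh_j\one_{A_j}=0$ everywhere. The ideal residual before round $l$ is
\begin{equation}\label{rho}
 \rho_l=\sum_{j\ge l}\sigma_jh_j\one_{A_j}=-\sum_{j<l}\sigma_jh_j\one_{A_j}.
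\end{equation}
The \emph{life} of a piece is the smallest interval of integers containing all $j$ such that $A_j$ meets the piece. Then $\rho_l$ vanishes on a piece unless $l$ is in its life. On a main or hat piece we have $\rho_l=P_\pi(u_l)+O(h_l)$, and the total $L_1$ norm of these errors is $O(Q_l/D)$. On the $a$-th clock, $\rho_l$ vanishes unless $l\in\{2a+1,2a+2,2a+3\}$. For these $l$ we call the clock \emph{active}, and the integral of $\rho_l$ over it is $-(S+o(1))Q_l$. Grouping the pieces with opposite signs in pairs and using \eqref{cov}, we get
\begin{equation}\label{intA}
 \sigma_j\int_{A_j}\rho_l=Q_l\big((1+\sigma_jS)Z(u_j/u_l)+SN_j(l)+o(1)\big).
\end{equation}
Here $N_j(l)=-\sigma_j$ if the clock contained in $A_j$ is active at $l$, and $N_j(l)=0$ otherwise.

Finally, for each $j$ we choose subsets $E_j$ and $G_j$ of the hat pieces, disjoint from each other and from $A_j$, such that for all $l$
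\begin{equation}\label{intEG}
 \sigma_j\int_{E_j}\rho_l=Q_l\big(\xi(u_j/u_l)+o(1)\big),\qquad
 \sigma_j\int_{G_j}\rho_l=-Q_l\big(Z(u_j/u_l)+o(1)\big).
\end{equation}
To do this, note that mass times peak value equals $\pm10Q(B^n)$ for the two hat pieces of index $n$. From the one with the appropriate sign, take a fraction $\xi(u_j/B^n)/10$ for $E_j$, and likewise a fraction $|Z(u_j/B^n)|/10$ for $G_j$. There is room, since a quarter of each hat piece lies outside $A_j$. Up to $O(Q_l/D)$, the left sides of \eqref{intEG} are then the piecewise linear interpolants of $Q(t)\xi(u_j/t)$ and $-Q(t)Z(u_j/t)$, evaluated at $t=u_l$.

\subsection{The Covariates}

By scale invariance there is an $R$, depending on the choices made so far, with three properties. Every life has length at most $R$. We have $Z(u_j/u_l)=0$ for $|j-l|>R$. Every piece which meets $A_j\cup E_j\cup G_j$ is \emph{near} $j$, meaning that its life is within distance $R$ of $j$. We take $p>4R$ and index the coordinates modulo $p$.

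Let $\tau_j\in[-4S,-2S]$ be numbers to be determined. Split $G_j$ into $G_j^-$ and $G_j^+$, where $G_j^-$ consists of the initial fraction $(1-\tau_j)/2$ of $G_j$ in each piece. In coordinate $i$, each point receives one of the ordered labels
\[
 \text{left end}<\dots<G_j^-<A_j<G_j^+<G_{j+p}^-<A_{j+p}<G_{j+p}^+<\dots<\text{right end}\qquad(j\equiv i).
\]
The sets in this list are disjoint, because a piece is near at most one $j\equiv i$, and their points receive the corresponding labels. The remaining points go to the two ends as follows.
\begin{itemize}
 \item Each $E_j$ with $j\equiv i$ goes to the left end.
 \item A clock which is near some $j\equiv i$, and is not contained in $A_j$, goes entirely to one end. For even $j$ it goes right if it is active at $j$, and left otherwise. For odd $j$ the directions are reversed.
 \item What remains of each piece is divided equally between the two ends.
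\end{itemize}

Now discard all pieces whose life ends before round $0$. This changes no integral of $\rho_l$ with $l\ge0$. The remaining pieces have total mass $O(\nu)$, and only finitely many $A_j$ with $j<0$ are non-empty. We complete these pieces to a probability space $\Omega$ by adding a \emph{bulk}, on which every $\rho_l$ vanishes. The bulk is a copy of $\{-1,1\}^p$ with mass function proportional to
\[
 1-\sqrt\nu\sum_{i \bmod p}\omega_i\omega_{i+1}.
\]
In coordinate $i$, the point $\omega$ goes to the left end if $\omega_i=1$ and to the right end otherwise.

For each $i$, divide $[0,1]$ into consecutive intervals whose lengths are the probabilities of the labels. Given a point of $\Omega$, draw the $x_i$ independently and uniformly from the intervals of its labels. The law $\mu$ of $x$ has uniform marginals. It is absolutely continuous, since it is a countable mixture of uniform distributions on boxes.

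\section{Proof of Proposition \ref{prop-realize}}\label{sec-realize}

\subsection{Inner Product Formulas}

We call $\pm d_{i,t}$ a \emph{cut} if $t$ is an endpoint of the interval of a label. Cuts are functions on $\Omega$, and so are all the residuals below. For such a residual $r$, the function $t\mapsto w(t)\ip{r}{d_{i,t}}$ is affine on the interval of each label. Since $w$ is strictly concave, a positive maximum of $\ip rd$ over $\DD$ can be attained only at a cut.

Every cut has $t=1/2+O(\nu)$. Hence $d_{i,t}$ is uniformly within $O(\nu)$ of the function which is $1$ to the left of $t$ and $-1$ to the right. Cuts in different coordinates have inner product $O(\sqrt\nu)$.

Let $[t_j^-,t_j^+]$ be the interval of the label $A_j$, let $m_j$ be its length, and put $w_j^\pm=w(t_j^\pm)$. The two stumps used in round $j$ will be
\[
 g_j=\sigma_jd_{j,t_j^+},\qquad g_j'=-\sigma_jd_{j,t_j^-}.
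\]
For $j\ge0$, they depend continuously on $\tau_j$ as elements of $L_2(\Omega)$, and they do not depend on the other $\tau$'s. Direct calculation gives, for $j\ge0$,
\begin{gather}
 e_j:=\sigma_j(\one_{A_j}-m_j)=w_j^+g_j+w_j^-g_j',\qquad \theta_j:=-\ip{g_j}{g_j'}=1-(2+o(1))m_j,\label{pair}\\
 h_jm_j=(S+o(1))Q_j,\qquad \ip{g_j'}{g_{j+1}}=-\sqrt\nu+O(\nu)<0.\label{pair2}
\end{gather}
The first formula in \eqref{pair2} holds because the clock in $A_j$ contributes $SQ_j$ to $h_jm_j$, while the other pieces contribute $O(Q_j/D)$.

Let $T_j(l)$ be the sum, over the clocks which are near $j$ and active at $l$, of $+1$ if the clock is active at $j$ and $-1$ if it is not. One clock is active at each even time and two at each odd time, so $|T_j(l)|\le2$. For even $j$, the values at $l=j-1,j,j+1$ are $0,1,0$. For odd $j$, the values at $l=j-2,\dots,j+2$ are $0,1,2,1,0$. All other values with $|l-j|\le R$ are at most $-1$. Consequently,
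\begin{equation}\label{clock}
 T_j(j+1)=\frac{1-\sigma_j}2,\qquad T_j(l)-\one\{l\le j\}\le T_j(j+1)-1\quad\text{if }|l-j|\le R,\ l\notin\{j,j+1\}.
\end{equation}

\begin{lemma}\label{lem-ip}
Let $l\ge0$ and
\begin{equation}\label{form}
 r=\rho_l-\int\rho_l+\sum_{j\ge l}(\kappa_jg_j+\kappa_j'e_j),\qquad|\kappa_j|,|\kappa_j'|\le3Q_j.
\end{equation}
Fix a coordinate $i$ and let $j\equiv i$ be a round closest to $l$. Put $v=u_j/u_l$, and put $\kappa=\kappa_j/Q_l$ if $j\ge l$ and $\kappa=0$ otherwise. Then
\begin{align}
 \ip r{g_j}/Q_l&=(1+\sigma_jS+\tau_j)Z(v)+\xi(v)+ST_j(l)+\kappa+o(1),\label{ip1}\\
 \ip r{g_j+g_j'}/Q_l&=2(1+\sigma_jS)Z(v)+2SN_j(l)+o(1),\label{ip2}\\
 \ip r{\sigma_jd_{i,t}}/Q_l&=\xi(v)+\kappa+O(S)\qquad\text{for cuts with }t\ne t_j^\pm.\label{ip3}
\end{align}
\end{lemma}

\begin{proof}
Consider first the series in \eqref{form}. We have $\sum_{j'\ge l}Q_{j'}=O(Q_l)$, with a constant independent of $p$ and $\nu$. Therefore the terms $e_{j'}$, and the terms $g_{j'}$ with $j'\not\equiv i$, contribute $O(\sqrt\nu)Q_l$. The rounds $j'\equiv i$ with $j'\ge l$ and $j'\ne j$ satisfy $j'\ge l+p/2$. They contribute $o(1)Q_l$, because $Q_{j'}$ decays geometrically. The remaining term gives $\kappa$ in \eqref{ip1} and \eqref{ip3}, and gives $\kappa(1-\theta_j)=o(1)$ in \eqref{ip2}.

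Since $\int|\rho_l|=O(Q_l)$, we may replace each cut by its sign when integrating against $\rho_l$. A piece on which $\rho_l\ne0$ is not near any $j'\equiv i$ other than $j$. The parts of pieces which were divided equally between the ends contribute $o(1)Q_l$. This leaves $A_j$, $G_j$, $E_j$ and the clocks near $j$, to which we apply \eqref{intA} and \eqref{intEG}.

The sign of $g_j$ is $\sigma_j$ on $E_j\cup G_j^-\cup A_j$ and $-\sigma_j$ on $G_j^+$. In units of $Q_l$, the set $G_j$ thus contributes $\tau_jZ(v)$. The clocks, including the one in $A_j$, contribute $ST_j(l)$ by the way they were placed. This proves \eqref{ip1}. The signs of $g_j$ and $g'_j$ add up to $2\sigma_j\one_{A_j}$, which proves \eqref{ip2}. For any other cut, $A_j$ and $G_j$ lie on the same side and their contributions cancel up to $O(S)$, which proves \eqref{ip3}.
\end{proof}

For $l\in\{j,j+1\}$ we have $v=1+o(1)$ and $Z(1)=\xi(1)=1/2$. For either parity of $j$, the lemma then gives
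\begin{align}
 l=j:&\qquad \ip r{g_j+g_j'}=(1+S+o(1))Q_j,\label{start}\\
 l=j+1:&\qquad \ip r{g_j+g_j'}=(1-S+o(1))Q_j,\qquad \ip r{g_j'}=-\tfrac12(3S+\tau_j+o(1))Q_j.\label{end}
\end{align}

\subsection{Construction of the Iterates}

An error left behind in one round would eventually exceed the step sizes of later rounds. We therefore construct an exact trajectory, working backwards in time.

Let $\bar r_j$ denote the residual at the start of round $j$. Write $g_j^{(n)}=g_j$ for even $n$ and $g_j^{(n)}=g_j'$ for odd $n$. Suppose that
\begin{equation}\label{exact1}
 \ip{\bar r_{j+1}}{g_j'}=0,\qquad\ip{\bar r_{j+1}}{g_j}=b_j,
\end{equation}
and, for an integer $M_j\ge1$ and a number $a_j$, define
\begin{equation}\label{round}
 r_j^{(n)}=\bar r_{j+1}+b_j\sum_{i=1}^n\theta_j^{-i}g_j^{(i)},\qquad \bar r_j=r_j^{(2M_j-1)}+a_jg_j.
\end{equation}
Induction on $n$ gives $\ip{r_j^{(n)}}{g_j^{(n)}}=b_j\theta_j^{-n}$ and $\ip{r_j^{(n)}}{g_j^{(n+1)}}=0$. In particular, $\ip{\bar r_j}{g_j}=a_j$. Thus the sequence
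\begin{equation}\label{seq}
 \bar r_j,\ r_j^{(2M_j-1)},\ \dots,\ r_j^{(1)},\ r_j^{(0)}=\bar r_{j+1}
\end{equation}
arises by successively removing the projections onto $g_j,g_j',\dots,g_j,g_j'$.

\begin{lemma}\label{lem-exact}
The numbers $\tau_j,a_j,b_j,M_j$ can be chosen so that \eqref{exact1} and
\begin{equation}\label{exact2}
 a_{j+1}=(1+m_j)b_j
\end{equation}
hold for $j\ge0$, \eqref{round} holds for $j\ge1$, and each $\bar r_l$ with $l\ge1$ has the form \eqref{form}. Moreover,
\begin{equation}\label{asymp}
 \tau_j=-3S+o(1),\quad b_j=(1-S+o(1))Q_j,\quad \kappa_j=-(S+o(1))Q_j,\quad M_j\asymp h_j/Q_j.
\end{equation}
\end{lemma}

\begin{proof}
Set $\tau_j=-3S$ for $j<0$. Fix $J$, put $\bar r_J=\rho_J-\int\rho_J$, and proceed downwards in $j$.

Suppose that $\bar r_{j+1}$ has the form \eqref{form} and satisfies \eqref{exact1}. By \eqref{end}, $b_j=(1-S+o(1))Q_j$. Let $M_j$ be the least integer for which the total coefficient of $g_j'$ in \eqref{round} satisfies
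\[
 b_j\sum_{i=1}^{M_j}\theta_j^{-(2i-1)}\ge w_j^-h_j.
\]
Summing the first $M_j-1$ terms, and using minimality together with \eqref{pair} and \eqref{pair2}, we see that the last term is at most
\[
 b_j\theta_j^{-1}+(\theta_j^{-2}-1)w_j^-h_j=(1+S+o(1))Q_j.
\]
It follows that $M_j\asymp h_j/Q_j$, and that $\bar r_j-\bar r_{j+1}=(h_j+\kappa_j')e_j+\kappa_jg_j$ for some $\kappa_j$ and some $0\le\kappa_j'\le3Q_j$. We have $\ip{e_j}{g_j}=(1+o(1))m_j$, so taking the inner product with $g_j$ gives
\begin{equation}\label{kappa}
 \kappa_j=a_j-b_j-(S+o(1))Q_j.
\end{equation}
Hence $\bar r_j$ has the form \eqref{form} for every choice of $a_j\in[0,2Q_j]$.

We now choose $a_j$ and $\tau_{j-1}$ together. Note that $\tau_{j-1}$ affects nothing constructed so far. By \eqref{end}, the affine map
\[
 a_j\mapsto(1+m_{j-1})\ip{\bar r_j}{g_{j-1}+g_{j-1}'}
\]
equals $(1-S+o(1))Q_j$ throughout $[0,2Q_j]$. It is therefore a contraction of this interval, and its fixed point depends continuously on $\tau_{j-1}$. With $a_j$ equal to this fixed point, \eqref{end} shows that $\ip{\bar r_j}{g_{j-1}'}$ changes sign as $\tau_{j-1}$ runs over $[-4S,-2S]$. It vanishes at some $\tau_{j-1}=-3S+o(1)$. This establishes \eqref{exact1} and \eqref{exact2} for $j-1$, and \eqref{kappa} gives the formula for $\kappa_j$. To start the recursion we choose $\tau_{J-1}$ in the same way, with no $a_J$ to determine.

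Each stage uses only the bounds in \eqref{form} from the preceding stages, so the errors $o(1)$ are uniform in $j$ and $J$. For fixed $j$ all parameters range over compact sets. We let $J\to\infty$ along a subsequence on which they all converge. The series in \eqref{form} is dominated by a convergent geometric series, so every identity passes to the limit.
\end{proof}

\subsection{Verification of the Greedy Choice}

We claim that for $l\ge1$,
\begin{equation}\label{margin}
 \ip{\bar r_l}d\le(1-\tfrac32S+o(1))Q_l\qquad\text{for every cut }d\notin\{g_{l-1},g_l\}.
\end{equation}
Let $j$ and $v$ be as in Lemma \ref{lem-ip} for the coordinate of $d$. By \eqref{asymp}, $\kappa=-Sv^{-\gamma-1}\one\{l\le j\}+o(1)=O(S)$. Unless $d=g_j$ and $\chi(v)>0$, Lemma \ref{lem-ip} and \eqref{chi} bound $\ip{\bar r_l}d/Q_l$ by $\max(\sup|Z|,9/16)+O(S)$. This suffices when $S$ is small.

Suppose then that $d=g_j$ and $\chi(v)>0$, so that $|l-j|\le R$ and $l\notin\{j,j+1\}$. We have $Z+\xi\le1$. By \eqref{chi}, replacing $Z(v)$ by $1/2$ in the term $(\sigma_jS+\tau_j)Z(v)$ costs at most $S/4+o(1)$. The same is true of replacing $v^{-\gamma-1}$ by $1$ in $\kappa$. Thus \eqref{ip1} and \eqref{clock} give
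\[
 \frac{\ip{\bar r_l}{g_j}}{Q_l}\le1+\frac{\sigma_j-3}2S+\Big(\frac{1-\sigma_j}2-1\Big)S+\frac S2+o(1)=1-\frac32S+o(1),
\]
which proves \eqref{margin}.

Now fix $j\ge1$. At the first residual in \eqref{seq} we have
\[
 \ip{\bar r_j}{g_j}=a_j>b_{j-1}=\ip{\bar r_j}{g_{j-1}},\qquad a_j=(1-S+o(1))Q_j.
\]
By \eqref{margin}, $g_j$ is the unique maximizer.

Next consider $r=r_j^{(n)}$ with $1\le n\le2M_j-1$. Comparing the coefficients of $g_j'$ in \eqref{round}, we can write
\begin{equation}\label{convex}
 r=\lambda\bar r_j+(1-\lambda)\bar r_{j+1}+yg_j,\qquad0<\lambda\le1.
\end{equation}
We have $0\le\ip r{g_j}\le(1+S+o(1))Q_j$, so $-1\le y/Q_j\le3S$. Taking the inner product with $g_j+g_j'$ and using \eqref{start} and \eqref{end}, we find that the intended stump has
\begin{equation}\label{level}
 \ip r{g_j^{(n)}}=b_j\theta_j^{-n}=\big(\lambda(1+S)+(1-\lambda)(1-S)+o(1)\big)Q_j.
\end{equation}
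We show that every other cut $d$ has a smaller inner product with $r$. There are three cases.

\emph{The cut $d$ is in the coordinate of round $j$.} The inner products with $g_j^{(n+1)}$, $-g_j$ and $-g_j'$ are at most zero. For the remaining cuts, \eqref{ip3} and \eqref{convex} give $|\ip rd|=|1/2+y/Q_j+O(S)|\,Q_j\le(1/2+O(S))Q_j$.

\emph{The cut $d$ is in another coordinate and $d\ne g_{j+1}$.} Here $\ip{g_j}d=o(1)$. By \eqref{margin} and \eqref{convex},
\[
 \ip rd\le\big(\lambda(1-S)+(1-\lambda)(1-\tfrac32S)+o(1)\big)Q_j,
\]
which is smaller than \eqref{level} by at least $(S/2-o(1))Q_j$.

\emph{The cut is $d=g_{j+1}$.} This stump nearly ties with the intended one at the end of the round, so a finer estimate is needed. For even $n\ge0$ we have $r_j^{(n)}=\bar r_{j+1}+\zeta(g_j+\theta_jg_j')$, where $\zeta=0$ if $n=0$ and $\zeta\ge b_j$ otherwise. Taking the inner product with $g_j$ gives
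\[
 b_j\theta_j^{-n}=b_j+\zeta(1-\theta_j^2)=b_j+(4+o(1))m_j\zeta.
\]
By \eqref{pair}, $g_j+\theta_jg_j'=e_j/w_j^++O(m_j)g_j'$. Also $|\ip{e_j}{g_{j+1}}|\le(1+o(1))m_j$ and $\ip{g_j'}{g_{j+1}}=o(1)$. Using \eqref{exact2}, we obtain
\begin{equation}\label{next}
 \ip{r_j^{(n)}}{g_{j+1}}\le b_j+m_jb_j+(2+o(1))m_j\zeta.
\end{equation}
For even $n\ge2$ this is less than $b_j\theta_j^{-n}$. When we pass from an even $n\ge0$ to $n+1$, the left side of \eqref{next} decreases by \eqref{pair2}, while $b_j\theta_j^{-n}$ increases by at least $(2-o(1))m_jb_j$. This settles all odd indices.

It follows that the sequences \eqref{seq}, for $j=1,2,\dots$, are the residuals of \eqref{boost} with $s=1$ and $f=\bar r_1$, and that no ties occur. By \eqref{rho} and \eqref{form},
\[
 f=-\sum_{j\le0}\sigma_jh_j(\one_{A_j}-m_j)+\sum_{j\ge1}(\kappa_jg_j+\kappa_j'e_j).
\]
The first sum has finitely many non-zero terms, each a step function of one coordinate. In the second, $g_j$ and $e_j$ are functions of one coordinate with total variation at most $3$, and the coefficients are summable. So $f$ is additive with components of bounded variation.

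Round $j$ has $2M_j\asymp u_j^{\gamma+2}$ steps, each of size at least $Q_j/2$. Hence $\|\bar r_j\|^2\ge M_jQ_j^2/2\gtrsim u_j^{-\gamma}$. If step $n$ belongs to round $j\ge2$, then $n\ge M_{j-1}\gtrsim u_j^{\gamma+2}$, and so
\[
 \|f-f_n\|\ge\|\bar r_{j+1}\|\gtrsim u_j^{-\gamma/2}\gtrsim n^{-\gamma/(2(2+\gamma))}.
\]
The steps of the first round affect only the constant. This proves Proposition \ref{prop-realize}.

\section{Proof of Proposition \ref{prop-kernel}}\label{sec-kernel}

We start from the correlation function suggested by the case of equality in Sil'nichenko's argument, which also guides the construction in \cite{ks}. Let $v_*=(1+\gamma_*)^{1/(2+\gamma_*)}$ and define
\[
 F(v)=\begin{cases}1-\gamma_*(v-1),&1\le v\le v_*,\\ \gamma_*v^{-\gamma_*-1},&v\ge v_*,\end{cases}
 \qquad F(v)=v^{-\gamma_*}F(1/v)\quad\text{for }0<v<1.
\]
Equation \eqref{gamma} says that $F$ is continuous at $v_*$, and the definition of $v_*$ makes $F'$ continuous there. On $(0,1/v_*]$ we have $F(v)=\gamma_*v$. On $[1/v_*,1]$ the derivative $\gamma_*(1+\gamma_*)v^{-\gamma_*-2}(1-v)$ decreases from $\gamma_*$ to $0$. Thus
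\begin{equation}\label{Fbounds}
 |F'|\le\gamma_*,\qquad F'\ge0\text{ on }(0,1),\qquad0\le F(v)\le\min(1,\gamma_*v).
\end{equation}

We check that the even function $k_*(x)=e^{\gamma_*x/2}F(e^x)$ is positive definite. Put $b=1+\gamma_*/2$, $x_*=\log v_*$ and $E=e^{bx_*}=\sqrt{1+\gamma_*}$. In the sense of distributions,
\[
 \frac1{\gamma_*}\Big(\frac{\gamma_*^2}4k_*-k_*''\Big)=\delta_0+E^2\big(e^{b|x|}\one\{|x|<x_*\}-e^{-b|x|}\one\{|x|>x_*\}\big).
\]
Taking Fourier transforms gives
\[
 \frac1{\gamma_*}\Big(\frac{\gamma_*^2}4+\omega^2\Big)(b^2+\omega^2)\hat k_*(\omega)=\omega^2-(2bE^2-b^2)+2b\gamma_*E\cos(\omega x_*)+4bE\omega\sin(\omega x_*).
\]
From $1.15<\gamma_*<1.16$ we get $x_*<1/4$, $2bE^2-b^2<4.4$, $5.3<2b\gamma_*E<5.4$ and $4bE<9.3$. If $|\omega|x_*\le\pi$, the last term is non-negative, and the right side is at least $\omega^2+0.9-5.4\,\omega^2/32>0$. Otherwise $|\omega|>12$, and the right side is at least $\omega^2-9.3|\omega|-9.8>0$. Hence $\hat k_*>0$.

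Now let $\gamma=\gamma_*+2\eta$ with $\eta>0$ small. The function $k_1(x)=k_*(x)e^{-\eta x^2}$ is positive definite. With $x=\log v$ we have
\[
 \frac d{dv}\big(v^{-\gamma/2}k_1(\log v)\big)=e^{-\eta(x+x^2)}\Big(F'(v)-\eta(1+2x)\frac{F(v)}v\Big).
\]
By \eqref{Fbounds}, the absolute value of this expression is at most
\[
 \begin{cases}
 \gamma_*+\eta(1+2x)e^{-x}\le\gamma_*+1.3\eta,&x\ge0,\\
 \gamma_*e^{\eta/4},&-1/2\le x<0,\\
 \gamma_*e^{-\eta(x^2+3x+1)}\le\gamma_*e^{5\eta/4},&x<-1/2.
 \end{cases}
\]
Since $5\gamma_*/4<2$, all three bounds are less than $\gamma$ for small $\eta$. So $k_1$ satisfies \eqref{Z} almost everywhere.

It remains to truncate and smooth. Multiplying $k_1$ by the positive definite function $(1-|x|/T)_+$ increases $\sup|Z|$ by $O(1/T)$, because $F(v)/v$ is bounded. We take $T$ large. Next, the bound $|Z|\le z$ is equivalent to
\[
 |\gamma k(x)/2-k'(x)|\le z\gamma e^{(1+\gamma/2)x}.
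\]
Hence convolution with a smooth, even, positive definite probability density supported in $[-h,h]$ multiplies $z$ by at most $e^{(1+\gamma/2)h}$. The value of the convolution at $0$ tends to $1$ as $h\to0$. For small $h$, dividing by this value gives an admissible function. This proves Proposition \ref{prop-kernel}, and with it Theorem \ref{thm-lower}.

\section{Proof of Theorem \ref{thm-upper}}

In this section $\mu$ is regular, and the notation of the construction above is no longer in use.

\subsection{Reduction to a Delayed Recursion}

The Gram operator of the map $(g^i)\mapsto\sum_ig^i(x_i)$, acting on functions with mean zero, is the identity plus a Hilbert--Schmidt operator. It is injective, and hence invertible. So there is a constant $L$ such that
\begin{equation}\label{stable}
 \sum_i\|g^i\|^2\le L\Big\|\sum_ig^i(x_i)\Big\|^2.
\end{equation}
Let $f=\sum_if^i(x_i)$, where the $f^i$ have mean zero and $\sum_iV(f^i)\le1$. Write $r_k=\sum_ir_k^i(x_i)$, where $r_k^i$ is $f^i$ minus the steps taken so far in coordinate $i$. The conditional mean of $r_k$ given $x_i=u$ is
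\begin{equation}\label{cond}
 m_k^i(u)=r_k^i(u)+e_k^i(u),\qquad e_k^i(u)=\sum_{j\ne i}\int_0^1c_{ij}(u,v)r_k^j(v)\,dv.
\end{equation}
We regard $c_i(u)=(c_{ij}(u,\cdot))_{j\ne i}$ as a square integrable function of $u$ with values in a Hilbert space. Then $|e_k^i(u)|\le\sqrt L\,\|r_k\|\,\|c_i(u)\|$. The greedy rule says that
\begin{equation}\label{tube}
 \Big|\int_0^um_{k-1}^i\Big|\le q_kw(u)\qquad\text{for all $i$ and $u$},
\end{equation}
with equality at the split chosen in step $k$. As in \cite{devore}, we have
\begin{equation}\label{basic}
 \|r_{k-1}\|^2-\|r_k\|^2\ge sq_k^2,\qquad \|r_k\|^2\le q_{k+1}\sum_iV(r_k^i),\qquad\sum_iV(r_k^i)\le1+s\sum_{l\le k}q_l.
\end{equation}
For $\lambda>0$, let $n(\lambda)$ be the least $k\ge0$ with $q_{k+1}\le\lambda$, and put
\[
 A(\lambda)=\|r_{n(\lambda)}\|^2,\qquad W(\lambda)=1+s\sum_{k\le n(\lambda)}q_k.
\]
Since $q_k>\lambda$ for $k\le n(\lambda)$, we obtain from \eqref{basic} that, for $M\ge1$,
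\begin{equation}\label{AW}
 A(\lambda)\le\lambda W(\lambda),\qquad n(\lambda)\le\frac{W(\lambda)}{s\lambda},\qquad W(\lambda)\le W(M\lambda)+\frac{A(M\lambda)}\lambda\le(M+1)W(M\lambda).
\end{equation}
The key point is that the first of these inequalities remains essentially true when the most recent steps are left out of $W$.

\begin{proposition}\label{prop-delay}
For every $M\ge1$ there is a constant $C_M$, depending only on $M$, $\mu$ and $s$, such that
\[
 A(\lambda)\le\lambda\big(9p\,W(M\lambda)+C_M\big)\qquad\text{for }0<\lambda\le1.
\]
\end{proposition}

Let us deduce the upper bound in Theorem \ref{thm-upper}, taking $\epsilon<1$. Put $W_k=W(2^{-k})$, so that $W_k=1$ for $k\le0$. With $M=2^m$, Proposition \ref{prop-delay} and \eqref{AW} give
\[
 W_{k+1}\le W_k+18p\,W_{k-m}+2C_M\qquad(k\ge0).
\]
Choose $m$ so that $18p\,2^{-\epsilon m}\le(2^\epsilon-1)/2$. Induction then yields $W_k\le C2^{\epsilon k}$ for $k\ge0$. By \eqref{AW} and the monotonicity of $W$,
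\begin{equation}\label{final}
 A(\lambda)\le C\lambda^{1-\epsilon},\qquad n(\lambda)\le C\lambda^{-1-\epsilon}.
\end{equation}
These bounds also hold trivially for $\lambda>1$. Hence $\|r_n\|^2\le Cn^{-(1-\epsilon)/(1+\epsilon)}\le Cn^{-1+2\epsilon}$.

If the covariates are independent, the steps in each coordinate form a run of the algorithm with $p=1$. The quantities $A(\lambda)$ and $n(\lambda)$ are the sums of the corresponding quantities for these runs. By homogeneity, the $i$-th run satisfies \eqref{final} with $C$ replaced by $V(f^i)^{1+\epsilon}$ times the constant for $p=1$. Summing over $i$ shows that $C$ does not depend on $p$.

\subsection{A Maximum Principle}

Fix $\lambda>0$ and a partition of $[0,1]$ into finitely many intervals. Let $\Pi$ be the orthogonal projection of $L_2(0,1)$ onto the functions which have mean zero on each interval. Define
\[
 \mathcal C=\Big\{\varphi=\Pi\varphi:\ \Big|\int_0^u\varphi\Big|\le2\lambda w(u)\text{ for all }u\Big\},\qquad
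 \Psi(g)=\max_{\varphi\in\mathcal C}\big(2\ip g\varphi-\|\varphi\|^2\big).
\]
The maximizer $\varphi_g$ is the projection of $g$ onto the closed convex set $\mathcal C$. The primitive of $g-\varphi_g$ is a taut string pinned at the points of the partition. For $g$ with mean zero and any $h$, we have
\begin{equation}\label{Psi}
 \Psi(g)\le4\lambda V(g),\qquad\Psi(g+h)\le\Psi(g)+2\ip{\varphi_g}h+\|\Pi h\|^2.
\end{equation}
The first inequality follows by writing $g$ as an integral of stumps. The second follows from the bound $2\ip g\varphi-\|\varphi\|^2\le\Psi(g)-\|\varphi-\varphi_g\|^2$ for $\varphi\in\mathcal C$.

\begin{lemma}\label{lem-max}
Let $G$ and $\Phi$ be the primitives of $g$ and $\varphi_g$ which vanish at $0$. If $I$ is an interval of the partition and $\ell$ is an affine function with $G\le\ell$ on $I$, then $\Phi\ge G-\ell$ on $I$.
\end{lemma}

\begin{proof}
Let $\zeta=(G-\ell-\Phi)_+\one_I$. It vanishes at the endpoints of $I$, because $\Phi$ does. Where $\zeta>0$ we have $\Phi\le\Phi+\zeta=G-\ell\le0$, so $\varphi_g+\zeta'\in\mathcal C$. The variational inequality for the projection gives
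\[
 0\ge\ip{g-\varphi_g}{\zeta'}=\ip{g-\varphi_g-\ell'}{\zeta'}=\|\zeta'\|^2.
\]
Hence $\zeta=0$.
\end{proof}

\subsection{Estimates for the Split Points}

The dictionary is not compact, so we must control the splits near $0$ and $1$. We measure distances on $(0,1)$ in the variable $\log(u/(1-u))$. For $0<\theta\le1$, divide $(0,1)$ into \emph{cells} of length $\theta$ in this variable. On a cell $J$ the function $w$ varies by a factor of at most $e^{1/2}$, and the Lebesgue measure satisfies $|J|\asymp\theta w^2$.

\begin{lemma}\label{lem-cells}
For every $\theta$ and every $\eta>0$ there is a constant $C=C(\theta,\eta,\mu,s)$ with the following property. For $0<\lambda\le1$, the splits made in a given coordinate during the first $n(\lambda)$ steps meet at most $(\eta W(\lambda)+C)/\lambda$ cells.
\end{lemma}

\begin{proof}
Fix the coordinate $i$ and let $\kappa=\theta\min(1,s\eta/2)$. Call a split \emph{isolated} if it is at distance at least $\kappa$ from all earlier splits in this coordinate. The union of the $\theta$-neighborhoods of the splits grows in length by at most $2\theta$ at an isolated split, and by at most $\kappa$ at any other. If there are $N$ isolated splits, the number of cells met is therefore at most
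\[
 2N+\kappa n(\lambda)/\theta\le2N+\eta W(\lambda)/(2\lambda).
\]

Suppose that step $k\le n(\lambda)$ makes an isolated split at $t$, and let $I$ be the open $\kappa$-neighborhood of $t$. For a function $Y$, let $\Delta Y$ be $Y(t)$ minus the value at $t$ of the chord of $Y$ over $I$. Let $Y$ be the primitive of $m_{k-1}^i$. By \eqref{tube} and the identity $w''=-1/(4w^3)$,
\[
 |\Delta Y|\ge q_k\Delta w\ge c_\kappa q_kw(t).
\]
On the other hand, $\Delta Y$ is the integral of $m_{k-1}^i$ against a function which has mean zero and is bounded by $\one_I$. Since the split is isolated, $m_{k-1}^i-f^i-e_{k-1}^i$ is constant on $I$. Using $|I|\le Cw(t)^2$, we get
\[
 |\Delta Y|\le|I|\int_I|df^i|+\int_I|e_{k-1}^i|\le Cw(t)\Big(\int_Iw\,|df^i|+\|r_{k-1}\|\Big(\int_I\|c_i\|^2\Big)^{1/2}\Big).
\]
Now $\|r_{k-1}\|^2\le q_kW(\lambda)$ and $q_k>\lambda$. Hence, for some $c=c(\kappa,\mu)>0$,
\[
 \int_Iw\,|df^i|\ge c\lambda\qquad\text{or}\qquad\int_I\|c_i\|^2\ge\frac{c\lambda}{W(\lambda)}.
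\]
No point lies in more than two of the intervals $I$, so the first alternative occurs at most $2/(c\lambda)$ times. Choose a compact subinterval of $(0,1)$ outside of which the integral of $\|c_i\|^2$ is at most $c\eta/8$. A bounded number of the intervals $I$ meet it. At most $\eta W(\lambda)/(4\lambda)$ of the others satisfy the second alternative. Thus $N\le(\eta W(\lambda)/4+C)/\lambda$, as required.
\end{proof}

\subsection{Proof of Proposition \ref{prop-delay}}

Write $W=W(M\lambda)$ and $a=A(M\lambda)\le M\lambda W$. Below, $C$ depends only on $\mu$. Let $0<\eta<1$ be a small number, to be chosen depending on $M$ and $\mu$.

Let $\beta_i(u)$ be the distance from $c_i(u)$ to the average of $c_i$ over the cell containing $u$. These functions tend to zero in $L_2$ as $\theta\to0$. Fix $\theta\le\eta$ so that $\int\beta_i^2\le\eta^4$ for all $i$.

For each coordinate $i$ we define a partition of $[0,1]$. First cut at the endpoints of all cells which contain a split made in this coordinate during the first $n(\lambda)$ steps. For such a cell $J$ and an interval $I\subset J$, put
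\[
 w_J=\min_Jw,\qquad\delta(I)=\sqrt{La}\int_I\beta_i.
\]
If $\delta(J)>\eta\lambda w_J$, subdivide $J$ into intervals $I$ with $\eta\lambda w_J/2\le\delta(I)\le\eta\lambda w_J$. Let $\Pi_i$, $\mathcal C_i$ and $\Psi_i$ correspond to the resulting partition.

We first show that the potential $\sum_i\Psi_i(r_k^i)$ barely increases for $n(M\lambda)<k\le n(\lambda)$. Suppose that $d_k=d_{i,t}$; the other sign is symmetric. Let $I\subset J$ be an interval of the partition which contains $t$. By \eqref{tube} and the concavity of $w$, the primitive of $m_{k-1}^i$ lies below an affine function which it touches at $t$. By \eqref{stable} and \eqref{cond}, $e_{k-1}^i$ differs from a constant on $J$ by at most $\sqrt{La}\,\beta_i$. So the primitive $G$ of $r_{k-1}^i$ lies on $I$ below an affine function $\ell$ with $\ell(t)=G(t)+\delta(I)$. Lemma \ref{lem-max} gives
\[
 \ip{\varphi_{r_{k-1}^i}}{d_{i,t}}\ge-\delta(I)/w(t)\ge-\eta\lambda.
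\]
Also $\|\Pi_id_{i,t}\|^2\le|I|/w(t)^2\le C\theta$. By \eqref{Psi}, the step increases the potential by at most $2sq_k\eta\lambda+C\theta s^2q_k^2\le C\eta sq_k^2$. Summing over $k$ and using \eqref{basic} and \eqref{Psi}, we obtain
\begin{equation}\label{pot}
 \sum_i\Psi_i(r^i)\le4\lambda W+C\eta a\le(4+C\eta M)\lambda W,
\end{equation}
where we now omit the index $n(\lambda)$ from $r^i$ and $m^i$.

Next we bound the part of $m^i$ which the potential does not see. We have $|\int_0^um^i|\le\lambda w(u)$ for all $u$. Thus an interval $I=[u,v]$ of the partition contributes at most $\lambda^2(w(u)+w(v))^2/|I|$ to $\|m^i-\Pi_im^i\|^2$. If $I$ is a union of cells, this is at most $C\lambda^2/\theta$. If $I$ comes from subdividing a cell $J$, then by the Cauchy--Schwarz inequality
\[
 (\eta\lambda w_J/2)^2\le\delta(I)^2\le La|I|\int_I\beta_i^2,
\]
so the contribution is at most $Ca\eta^{-2}\int_I\beta_i^2$. The intervals of the first kind number at most one more than twice the number of cells met. We bound this by Lemma \ref{lem-cells}, with $\theta\eta^2$ in place of $\eta$, and use $W(\lambda)\le2MW$. The result is
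\begin{equation}\label{low}
 E:=\sum_i\|m^i-\Pi_im^i\|^2\le C\eta^2M\lambda W+C'\lambda,
\end{equation}
where $C'$ depends on $\eta$, $\mu$ and $s$.

Since $w$ is concave, the primitive of $m^i-\Pi_im^i$ is bounded by $\lambda w$. Hence $\Pi_im^i/p\in\mathcal C_i$, and we may use it as a test function in the definition of $\Psi_i$. We have $\sum_i\ip{r^i}{m^i}=A(\lambda)$ and $\|m^i\|^2\le A(\lambda)$. Together with \eqref{stable}, this gives
\[
 p\sum_i\Psi_i(r^i)\ge2A(\lambda)-2\sqrt{LA(\lambda)E}-A(\lambda)\ge\tfrac12A(\lambda)-2LE.
\]
Inserting \eqref{pot} and \eqref{low}, we get $A(\lambda)\le(8p+C\eta M)\lambda W+4LC'\lambda$. Choosing $\eta$ with $C\eta M\le1$ proves Proposition \ref{prop-delay}.

\subsection{The Lower Bound}

For any target we have $\ip{f_{k-1}}{d_k}=\ip f{d_k}-q_k\le q_1-q_k$. Therefore
\[
 \|f_k\|^2-\|f_{k-1}\|^2\le s(2q_kq_1-q_k^2)\le q_1^2,\qquad\text{and so}\qquad\|f-f_n\|\ge\|f\|-q_1\sqrt n.
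\]
Divide $[1/4,3/4]$ into $N$ equal intervals. One of them, $I$, satisfies $\int_I\|c_1\|\le C/N$. Let $f(x)=\one_I(x_1)-|I|$. Then $\|f\|_{\KD}\le1$ and $\|f\|\ge1/(2\sqrt N)$. The inner product of $f$ with a stump is at most $C|I|$ in the first coordinate, and at most $\int_I\|c_1\|$ in any other. Thus $q_1\le C/N$. Taking $N$ to be a large fixed multiple of $n$ gives $\|f-f_n\|\ge cn^{-1/2}$. This completes the proof of Theorem \ref{thm-upper}.

\begin{thebibliography}{99}

\bibitem{bcdd} Barron, A.R., Cohen, A., Dahmen, W., DeVore, R.A.: Approximation and learning by greedy algorithms. Ann. Statist. \textbf{36}, 64--94 (2008)

\bibitem{bf} Breiman, L., Friedman, J.H.: Estimating optimal transformations for multiple regression and correlation. J. Amer. Statist. Assoc. \textbf{80}, 580--598 (1985)

\bibitem{by} B\"uhlmann, P., Yu, B.: Boosting with the $L_2$ loss: regression and classification. J. Amer. Statist. Assoc. \textbf{98}, 324--339 (2003)

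\bibitem{devore} DeVore, R.A., Temlyakov, V.N.: Some remarks on greedy algorithms. Adv. Comput. Math. \textbf{5}, 173--187 (1996)

\bibitem{dd} Dombry, C., Duchamps, J.-J.: Infinitesimal gradient boosting. Stochastic Process. Appl. \textbf{170} (2024)

\bibitem{friedman} Friedman, J.H.: Greedy function approximation: a gradient boosting machine. Ann. Statist. \textbf{29}, 1189--1232 (2001)

\bibitem{hastie} Hastie, T., Taylor, J., Tibshirani, R., Walther, G.: Forward stagewise regression and the monotone lasso. Electron. J. Stat. \textbf{1}, 1--29 (2007)

\bibitem{ki} Ki, D., Guntuboyina, A.: What functions does XGBoost learn? arXiv:2601.05444 (2026)

\bibitem{ks} Klusowski, J.M., Siegel, J.W.: Sharp convergence rates for matching pursuit. arXiv:2307.07679 (2023)

\bibitem{konyagin} Konyagin, S.V., Temlyakov, V.N.: Rate of convergence of pure greedy algorithm. East J. Approx. \textbf{5}, 493--499 (1999)

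\bibitem{liv} Livshitz, E.D.: Lower bounds for the rate of convergence of greedy algorithms. Izv. Math. \textbf{73}, 1197--1215 (2009)

\bibitem{livcoh} Livshitz, E.D.: On greedy algorithms with bounded cumulative coherence. arXiv:0911.1500 (2009)

\bibitem{lt} Livshitz, E.D., Temlyakov, V.N.: Two lower estimates in greedy approximation. Constr. Approx. \textbf{19}, 509--523 (2003)

\bibitem{luo} Luo, Y., Spindler, M., K\"uck, J.: High-dimensional $L_2$Boosting: rate of convergence. arXiv:1602.08927 (2016)

\bibitem{mallat} Mallat, S.G., Zhang, Z.: Matching pursuits with time-frequency dictionaries. IEEE Trans. Signal Process. \textbf{41}, 3397--3415 (1993)

\bibitem{mvdg} Mammen, E., van de Geer, S.: Locally adaptive regression splines. Ann. Statist. \textbf{25}, 387--413 (1997)

\bibitem{sx} Siegel, J.W., Xu, J.: Optimal convergence rates for the orthogonal greedy algorithm. arXiv:2106.15000 (2021)

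\bibitem{sil} Sil'nichenko, A.V.: Rate of convergence of greedy algorithms. Math. Notes \textbf{76}, 582--586 (2004)

\bibitem{zy} Zhang, T., Yu, B.: Boosting with early stopping: convergence and consistency. Ann. Statist. \textbf{33}, 1538--1579 (2005)

\end{thebibliography}

\end{document}
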